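# COMMUNICATE THEN ADAPT POOLS THE BATCH: THE NOISE BIAS OF DECENTRALIZED AUGMENTED GRADIENT ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under skewed gradient noise, Adam with a fixed second-moment parameter $\beta_2$ settles at a wrong point, however small the learning rate. Parallel Adam on $n$ nodes divides this bias by $n$, because it averages the gradients before squaring them. In DAG-Adam, the decentralized method with the *communicate-then-adapt* structure, each node squares its own noise and only models are exchanged. In this paper, we ask whether the network can nevertheless reduce Adam's bias. We show that it can, and we determine the bias to first order in $1-\beta_2$ for small consensus weight $\nu$. The bias of each node is multiplied by the return probability of a random walk that runs as long as Adam's memory. As $\nu$ grows, this factor falls from $1$ to $1/n$, the value for parallel Adam. When the nodes have the same noise moments, it then falls strictly *below* $1/n$ on every network. On networks with a fixed spectral gap, an explicit $\nu$ for each coordinate reduces it to $O(1/n^2)$. The results allow momentum, heterogeneous objectives and an arbitrarily small offset $\epsilon$.

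## 1 INTRODUCTION

Decentralized SGD replaces global averaging by averaging among neighbors, and still obtains the variance reduction of a batch $n$ times larger (Lian et al., 2017). For Adam (Kingma & Ba, 2014), a large batch has a second use. A large stochastic gradient inflates its own denominator, so Adam underweights the long tail of the noise and can miss the solution (Reddi et al., 2018). On strongly convex problems with bounded iterates and large batch size $M$, the resulting error is $O((1-\beta_2)/M)$ (Dereich et al., 2025).

The paper *Communicate Then Adapt* (cited below as CTA) introduced DAG-Adam to remove a different bias, the one caused by heterogeneous data. Each node adds a consensus term with weight $\nu$ to its stochastic gradient and feeds the sum to a private copy of Adam. Theorem 1 of CTA leaves a noise floor that does not decrease with $n$. Its Remark 2 attributes this floor to Adam and not to the communication.

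This paper asks what the communication does to that floor: *does DAG-Adam have the bias of one node's batch, or that of the whole network's batch?* Our contributions are as follows.

- We show that adapting to raw local gradients does not pool the batch. Private second moments retain the full single-node bias. Tracking them by gossip doubles the communication and, on a ring with the usual momentum, gains only a bounded factor (Proposition 1).

- We identify the bias of DAG-Adam. It is the average of the local Adam biases, each discounted by a return probability (Theorem 1). This gives a linear speedup of the noise floor for non-convex, heterogeneous problems, with no exchange of second moments.

- For equal noise moments we compute the next term in $\nu$, with a remainder that is uniform in $n$ (Theorem 2). This term always opposes the bias. Hence DAG-Adam can be less biased than parallel Adam, by a factor of order $n$ on well-connected networks (Corollary 1).

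**Related work on decentralized optimization.** Decentralized adaptive methods include those of Nazari et al. (2019), Lin et al. (2021), Wang et al. (2024) and Liu et al. (2026). Chen et al. (2021) track the second moments across the network. They bound the effect of the correlation between numerator and denominator by the total variation of the second moments, which gives an upper bound but does not locate the limit. The closest idea to our discount factor is the effective number of neighbors of Vogels et al. (2022), a resolvent trace that measures the *variance* reduction of decentralized SGD. To our knowledge, the effect of the network on Adam's noise *bias* has not been determined before.

**Related work on adaptive gradient methods.** Zaheer et al. (2018) reduce Adam's error by increasing the batch. Dereich & Jentzen (2024) introduce the mean vector field of Adam and approximate it to first order. The single-node bias (3) below is an expansion of this kind, and we do not claim it as new. Dereich et al. (2025) prove the rate quoted above and show, for a class of quadratic problems, that Adam is consistent exactly when the data are symmetric. Heilman & Mohanty (2026) give further counterexamples. AMSGrad (Reddi et al., 2018) and ADOPT (Taniguchi et al., 2024) avoid the bias by changing the optimizer, whereas we keep Adam unchanged. Our proofs use occupation measures and perturbed test functions, which are standard in stochastic approximation (Kushner & Yin, 2003).

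## 2 ADAPTING TO RAW GRADIENTS AND ITS LIMITATION

**Problem.** A network of $n$ nodes minimizes

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim D_i}F(x;\xi_i),\qquad x\in\mathbb R^d. \tag{1}$$

The distributions $D_i$ may differ.

**Network topology and weights.** The nodes communicate through a matrix $W=[w_{ij}]$ with nonnegative entries. We write $\Lambda=I-W$ and $J=\frac1n\mathbb 1\mathbb 1^T$.

**Assumptions.**

**A.1** [SMOOTHNESS] Every $F(\cdot;\xi)$ is $L$-smooth, and $f$ is bounded below.

**A.2** [GRADIENT NOISE] Samples are independent across nodes and iterations. Every coordinate of $\nabla F(x;\xi_i)$ has variance at least $\sigma_0^2>0$.

**A.3** [WEIGHT MATRIX] $W=W^T$, $W\mathbb 1=\mathbb 1$ and $\|W-J\|\le\rho<1$.

**A.4** [BOUNDED GRADIENT] $\|\nabla F(x;\xi)\|_\infty\le G$ for all $x$ and $\xi$.

The last assumption is used only to locate the limit.

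**A.5** [ISOLATED SOLUTION] $f$ is convex, and is strongly convex near its minimizer $x^\star$.

**Notation.** We fix $\beta_1\in[0,1)$, let $\epsilon\in(0,1]$, and put $\delta=1-\beta_2$. Products, quotients and powers of vectors are entrywise, and a dot denotes the inner product. All nodes start from a common point with zero moment buffers, and $\bar x^{(t)}$ is their average. To separate the bias from the effects of the learning rate $\gamma$, we define

$$\langle\varphi\rangle:=\limsup_{\gamma\to0,\ \gamma T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\,\varphi(\bar x^{(t)}). \tag{2}$$

The *noise floor* is $\mathcal E:=\langle\|\nabla f\|^2\rangle^{1/2}$.

### 2.1 THE BIAS OF A SINGLE NODE

Fix a point $x$ and a coordinate $k$. Let $\sigma_i^2$ and $\mu_i$ be the variance and third central moment of $\partial_kF(x;\xi_i)$, and set

$$p_i^*=\sigma_i+\epsilon,\qquad b_i=\frac{\delta\,\mu_i}{2\sigma_i\,p_i^*}. \tag{3}$$

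Since $|\mu_i|\le2G\sigma_i^2$, we have $|b_i|\le G\delta$. To first order, Adam on node $i$ alone rests where the true gradient equals $b_i$. This is the case $n=1$ of Theorem 1 below.

When these quantities do not depend on $i$, we drop the index. The averaged gradient then has variance $\sigma^2/n$ and third central moment $\mu/n^2$, so parallel Adam has bias $b/n$. Here and below, parallel Adam uses the offset $\epsilon/\sqrt n$, which preserves the ratio of offset to noise. This choice is immaterial when $\epsilon\ll\sigma/\sqrt n$.

### 2.2 PRIVATE AND TRACKED SECOND MOMENTS

Let $d=1$ and stack the nodes into vectors. Suppose each node forms Adam's buffers $m_i^{(t)},v_i^{(t)}$ from its raw stochastic gradients, and

$$\tilde v^{(t)}=Q\big(\tilde v^{(t-1)}+v^{(t)}-v^{(t-1)}\big),\qquad x^{(t+1)}=Wx^{(t)}-\frac{\gamma\, m^{(t)}}{\sqrt{[\tilde v^{(t-\ell)}]_+}+\epsilon}. \tag{4}$$

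The choice $Q=I$, $\ell=0$ is adapt-while-communicate Adam with private second moments. The choice $Q=W$, with lag $\ell\in\{0,1\}$, applies the tracking rule of Chen et al. (2021) to Adam's second moment. The following proposition is proved in Appendix B.

**Proposition 1** *Let $F(x;\xi)=\xi x$, where all samples are i.i.d. in $[-G,G]$ with mean $a$, variance $\sigma^2>0$ and third central moment $\mu$. Assume A.3 and $|a|\le G\delta$. For all large $t$, recursion (4) satisfies*

$$\frac{\mathbb E[\bar x^{(t)}-\bar x^{(t+1)}]}{\gamma}=\frac{a-\mathcal Q\,b}{\sigma+\epsilon}+O(\delta^{3/2}),\qquad \mathcal Q=\beta_1^{\ell}(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\frac{\operatorname{tr}Q^{j+1}}{n}.$$

*The implied constant depends on $G,\sigma,\epsilon,\beta_1$ and $W$.*

Private second moments give $\mathcal Q=1$ for every $n$. Tracking gives a return probability over the short memory $1/(1-\beta_1)$ of the momentum. On a ring with weights $1/3$ it is at least $\beta_1^\ell(1-\beta_1)/3$, however large $n$ is.

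## 3 THE NOISE BIAS OF DAG-ADAM

**The algorithm.** In DAG-Adam (CTA, Algorithm 1), node $i$ computes

$$
\begin{aligned}
g_i^{(t)}&=\nabla F(x_i^{(t)};\xi_i^{(t)})+\frac\nu\gamma\Big(x_i^{(t)}-\sum_jw_{ij}x_j^{(t)}\Big),\\
m_i^{(t)}&=\beta_1m_i^{(t-1)}+(1-\beta_1)g_i^{(t)},\qquad v_i^{(t)}=\beta_2v_i^{(t-1)}+\delta\,(g_i^{(t)})^2,\\
x_i^{(t+1)}&=x_i^{(t)}-\gamma\,m_i^{(t)}\big/\big(\sqrt{v_i^{(t)}}+\epsilon\big).
\end{aligned}
\tag{5}
$$

**Why the network matters.** We first give an informal explanation. A large sample at node $i$ inflates $v_i$, so the node moves less than it should. Its neighbors then pull it back, and are pulled toward it in turn. The pull on node $i$ is divided by the same inflated denominator, so the node stays away longer. The shorter step and the longer stay compensate each other, provided that the disagreement spreads before $v_i$ forgets the sample. The consensus error thus acts like an error-feedback buffer (Seide et al., 2014).

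**The discount factor.** Fix $x$ and a coordinate, let $P_*=\operatorname{diag}(p_i^*)$, and define

$$R=\Big(I+\frac{\nu}{\delta}P_*^{-1}\Lambda\Big)^{-1},\qquad B=\frac1n\sum_{i=1}^nR_{ii}\,b_i. \tag{6}$$

Consider a walk that jumps from $i$ to $j$ at rate $\nu w_{ij}/p_i^*$ and stops at an independent exponential time of mean $1/\delta$. Then $R_{ii}$ is the probability that the walk started at $i$ stops at $i$. We collect the values of $B$ for all coordinates into $B(x)\in\mathbb R^d$. The next theorem is proved in Appendix E.

**Theorem 1** *Assume A.1–A.4. There are constants $C_0=C_0(G,\sigma_0,\beta_1)$ and $C,\nu_0,\delta_0>0$, the last three also depending on $W$, such that for all $0<\nu\le\nu_0$, $0<\delta\le\delta_0$ and $\epsilon\in(0,1]$,*

$$\langle\|\nabla f\|^2\rangle\le C_0\,\langle\|B\|^2\rangle+C\,d\,\delta^2(\delta+\nu). \tag{7}$$

*If A.5 also holds, then, with $C$ and $\delta_0$ depending further on $f$, $L$ and $d$,*

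$$\langle\|\nabla f-B(x^\star)\|^2\rangle\le C\,\delta^2(\delta+\nu). \tag{8}$$

**Remark 1** *By (8), the network settles where $\nabla f=B(x^\star)+o(\delta)$ as $\delta,\nu\to0$, whatever the ratio $\nu/\delta$. For equal noise moments, $B=b\operatorname{tr}R/n$. The factor $\operatorname{tr}R/n$ decreases from $1$ to $1/n$ as $\nu/\delta$ goes from $0$ to $\infty$. Thus $\nu$ sets the number of local batches that are effectively pooled, namely $n/\operatorname{tr}R$.*

**Remark 2** *The nonzero eigenvalues of $P_*^{-1}\Lambda$ are at least $(1-\rho)/(G+1)$. Hence each coordinate of $B$ is at most $G\delta\big(\frac1n+\frac{(G+1)\delta}{(1-\rho)\nu}\big)$ in absolute value. With $\nu=\delta^{2/3}$, the non-convex bound (7) gives*

$$\mathcal E\le G\sqrt{C_0d}\;\frac{\delta}{n}+O(\delta^{4/3}).$$

*The leading term has a linear speedup and does not involve the topology. No constant depends on $\epsilon$, and the condition $\nu<\epsilon/2$ of CTA is not needed.*

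**Beyond parallel Adam.** Now suppose that $\sigma_i$ and $\mu_i$ do not depend on $i$, at every point and in every coordinate. The gradients $\nabla f_i$ may still differ. With $H(\tau)=e^{-\tau\Lambda}-J$, define

$$S=\frac1n\int_0^\infty\sum_{i,l}H(\tau)_{il}\,\big(\Lambda H(\tau)\big)_{il}^2\,d\tau,$$

$$\Gamma=S+\frac{\operatorname{tr}\Lambda}{4n^2}\Big(1+\frac{\sigma}{p^*}\Big),\qquad B^\sharp=b\,\Big(\frac1n-\frac{\nu\,\Gamma}{p^*}\Big). \tag{9}$$

The next two results are proved in Appendix F.

**Theorem 2** *Assume A.1–A.5, $n\ge2$ and equal noise moments. There are $\nu_1,C_1>0$ depending only on $G,\sigma_0,\beta_1,\rho$, and not on $n$, such that for every fixed $0<\nu\le\nu_1$,*

$$\limsup_{\delta\to0}\ \delta^{-2}\,\langle\|\nabla f-B^\sharp(x^\star)\|^2\rangle\le C_1\,d\,\nu^4. \tag{10}$$

*Moreover $S\ge\max\{0,\ (1-\rho)^2/25-4/n\}$. In particular, $\Gamma>0$ on every network.*

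**Corollary 1** *In Theorem 2, let $d=1$ and $\mu\ne0$, with all quantities evaluated at $x^\star$. Parallel Adam has noise floor $\mathcal E_{\rm par}=|b|/n+O(\delta^{3/2})$, and DAG-Adam satisfies the following.*

*(a) On every network, $\limsup_{\delta\to0}\mathcal E/\mathcal E_{\rm par}<1$ for each sufficiently small fixed $\nu>0$.*

*(b) There are $n_0,C_2$ depending only on $G,\sigma_0,\beta_1,\rho$ such that, for $n\ge n_0$ and $\nu=p^*/(n\Gamma)$,*

$$\limsup_{\delta\to0}\ \mathcal E/\delta\le C_2/n^2.$$

**Remark 3** *The weight in (b) depends on the noise level and on $W$, but not on the skewness that it cancels. The proofs treat the coordinates separately, so for $d>1$ the cancellation holds with one weight per coordinate.*

## 4 EXAMPLES

This section evaluates the formulas above. We report no numerical experiments.

**Learning a class frequency.** Let $F(x;\xi)=\log(1+e^x)-\xi x$, with $\xi\sim\text{Bernoulli}(\alpha)$ at every node and $0<\alpha<1/2$. All assumptions on the loss hold, and $f'(x)$ is the predicted frequency minus $\alpha$. As $\epsilon\to0$, (3) gives $b=-\delta(1-2\alpha)/2$, so Adam underestimates the rare class. Table 1 lists the factor by which each method multiplies this error.

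Table 1: Bias relative to single-node Adam, to leading order as $\beta_2\to1$.

| Method | Communication per step | Factor |
|---|---|---|
| Private second moments | one vector, neighbors | $1$ |
| Tracked second moments | two vectors, neighbors | $\mathcal Q$ |
| Parallel Adam | one vector, global | $1/n$ |
| DAG-Adam, $\nu\ll\delta$ | one vector, neighbors | $1$ |
| DAG-Adam, $\delta\ll\nu\ll1$ | one vector, neighbors | $1/n$ |
| DAG-Adam, $\nu=p^*/(n\Gamma)$, fixed $\rho$ | one vector, neighbors | $O(1/n^2)$ |

**Ring.** Take weights $1/3$ and put $\kappa_\nu=\nu/(p^*\delta)$. Then

$$\frac{\operatorname{tr}R}{n}=\frac1n\sum_{j=0}^{n-1}\Big[1+\frac{2\kappa_\nu}{3}\Big(1-\cos\frac{2\pi j}{n}\Big)\Big]^{-1}.$$

This is of order $\max\{1/n,(1+\kappa_\nu)^{-1/2}\}$, so the whole ring is pooled once $\kappa_\nu\gg n^2$. In contrast, tracking with $\beta_1=0.9$ has $\mathcal Q>0.17$ for every ring size, by comparison with the walk on $\mathbb Z$.

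**Complete averaging.** For $W=J$ we get $S=(n-1)(n-2)/(3n^2)$. The cancelling weight is therefore $\nu\approx3(\sigma+\epsilon)/n$ for large $n$. At twice this weight, Theorem 2 shows that the bias has changed sign.

## 5 CONCLUSION AND FUTURE WORKS

The communicate-then-adapt structure was designed against data heterogeneity. We have shown that it also acts on Adam's own bias, which it can bring down to the level of parallel Adam and below. The results are asymptotic: the learning rate tends to zero first, and how close $\beta_2$ must be to $1$ depends on the network. They concern a bias of order $1-\beta_2$, which dominates the error only at small learning rates. Finite-time bounds, and the corresponding law for directed or time-varying networks, remain open.

## REFERENCES

X. Chen, B. Karimi, W. Zhao, and P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194, 2021.

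CTA. Communicate then adapt: An effective decentralized adaptive method for deep training. Manuscript.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

T. Lin, S. P. Karimireddy, S. Stich, and M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. ICML, 2021.

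W. Liu et al. LoDAdaC: a unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970, 2026.

P. Nazari, D. A. Tarzanagh, and G. Michailidis. DADAM: A consensus-based distributed adaptive gradient method for online optimization. arXiv:1901.09109, 2019.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS, 2024.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.

Z. Wang et al. From promise to practice: realizing high-performance decentralized training. arXiv:2410.11998, 2024.

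M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS, 2018.

## A NOTATIONS AND PRELIMINARIES

**Notations.** Put $A=\nu\Lambda$ and $\kappa=\beta_1/(1-\beta_1)$. The eigenvalues of $\Lambda$ on $\mathbb 1^\perp$ lie in $[1-\rho,2]$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and $A^+$ for the pseudoinverse. We always assume

$$\nu\le\min\{1,\sigma_0/16\},\qquad \beta_2\ge\max\{\beta_1,1/2\}.$$

Constants may change from line to line. The constant $C_0$ depends only on $G,\sigma_0,\beta_1$, while $c$ and $C$ may also depend on $W$.

**Algorithm reformulation.** Fix a coordinate $k$ and collect its values at the nodes in a vector $x\in\mathbb R^n$. Let $y=(I-J)x/\gamma$. The *state* before a step is $(y,m^-,v)$, where $m^-$ and $v$ are the buffers left by the previous step. Put

$$h=\sqrt v,\qquad p=h+\epsilon,\qquad P=\operatorname{diag}(p).$$

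A prime marks a function of the state after the step, and $\Delta$ marks its increment. With the input $e_i=\partial_kF(x_i;\xi_i)\in[-G,G]$, recursion (5) becomes

$$g=Ay+e,\quad m=\beta_1m^-+(1-\beta_1)g,\quad v'=\beta_2v+\delta g^2,\quad u=m/p',\quad y'=y-(I-J)u. \tag{11}$$

The network average moves by $-\gamma\bar u$, where $\bar u=\mathbb 1\cdot u/n$. The learning rate does not appear in (11).

Let $\mathcal K$ be the closure of the set of states reachable from zero with inputs in $[-G,G]^n$. It is invariant under (11). By induction and convexity, $\delta m^2\le v'$. Hence, entrywise,

$$u^2\le1/\delta,\qquad p'\ge\sqrt{\beta_2}\,p\ge\beta_1p. \tag{12}$$

**The frozen chain.** A *datum* $\vartheta$ is an $n$-tuple of laws on $[-G,G]$ with variances at least $\sigma_0^2$. Data form a compact space in the Wasserstein metric. The *frozen chain* is the Markov chain (11) on $\mathcal K$ with independent inputs $e_i\sim\vartheta_i$. We write

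$$\zeta=e-\mathbb Ee,\qquad q=Ay+\mathbb Ee,\qquad a=\mathbb 1\cdot\mathbb Ee/n.$$

Then

$$g=q+\zeta,\qquad q'=q-Au,\qquad \mathbb 1\cdot q=na.$$

The quantities $a,\sigma_i,\mu_i,B$ and $B^\sharp$ are continuous functions of the datum.

The *velocity* of a stationary law of the frozen chain is $s=\mathbb E\bar u$. We never need this law to be unique. Stationarity of $y$ and $m^-$ gives

$$\mathbb Eu=s\mathbb 1,\qquad \mathbb 1\cdot\mathbb Em=na. \tag{13}$$

Since $m=g-\kappa(m-m^-)$, stationarity also gives, for every continuous vector function $\chi$ of the state,

$$\mathbb E[\chi'\cdot m]=\mathbb E[\chi\cdot q]+\mathbb E[\Delta\chi\cdot(g+\kappa m^-)]. \tag{14}$$

**Orders of magnitude.** For a random variable of the stationary chain, $X=O(r)$ means the following. For every $j$ there are $C_j,\delta_j>0$ such that $\|X\|_{L^j}\le C_jr$ whenever $\delta\le\delta_j$. The bound is uniform in $\epsilon$, $\nu$, the datum and the stationary law. By Hölder's inequality, such bounds may be multiplied.

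## B PROOF OF PROPOSITION 1

Unrolling (4) gives

$$\tilde v^{(t)}=\sum_{j=0}^tQ^{j+1}\big(v^{(t-j)}-v^{(t-j-1)}\big).$$

Let $\Pi=I$ if $Q=I$, and $\Pi=J$ if $Q=W$. The increments of $v$ are at most $G^2\delta$ entrywise, and $\|Q^j-\Pi\|\le\rho^j$. So $\tilde v^{(t)}=\Pi v^{(t)}+O(\delta)$ surely. For large $t$, Hoeffding's inequality shows that $\tilde v_i^{(t)}=\sigma^2+O(\sqrt\delta)$ in $L^1$, and that $\tilde v_i^{(t)}\ge\sigma^2/2$ outside an event of probability $O(e^{-c/\delta})$.

Let $\xi=\xi_i^{(t-\ell-j)}$. Then $\tilde v_i^{(t-\ell)}=v^\circ+c_j\xi^2$, where $v^\circ$ is independent of $\xi$ and

$$c_j=\delta(Q^{j+1})_{ii}-\delta^2\sum_{l<j}\beta_2^{j-1-l}(Q^{l+1})_{ii}.$$

Thus $|c_j|\le\delta$ and $c_j=\delta(Q^{j+1})_{ii}+O(j\delta^2)$. The function $\phi(z)=1/(\sqrt{z_+}+\epsilon)$ is bounded. Expanding it at $v^\circ$ on the event $\{v^\circ\ge\sigma^2/3\}$ gives

$$\mathbb E\big[(\xi-a)\,\phi(\tilde v_i^{(t-\ell)})\big]=c_j(\mu+2a\sigma^2)\,\phi'(\sigma^2)+O(\delta^{3/2}).$$

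This sample has weight $(1-\beta_1)\beta_1^{\ell+j}$ in $m_i^{(t)}$. If $\ell=1$, the newest sample is independent of the denominator. The means of the samples contribute $a\phi(\sigma^2)+O(\delta^{3/2})$ in total. Sum over $j$, average over $i$, and use $\phi'(\sigma^2)=-1/(2\sigma(\sigma+\epsilon)^2)$. ∎

## C STABILITY OF THE CONSENSUS DYNAMICS

Since $\nu$ may be much larger than $\epsilon$, the consensus step is unstable whenever $v$ is small. This section shows that such episodes are harmless.

**Lemma 1 (Energy inequality)** *The set $\mathcal K$ is compact. Moreover, let*

$$\mathcal V=y^TAy+\kappa\sum_i\frac{(m_i^-)^2}{p_i},\qquad Y=\sum_i\Big(\frac{2G^2}{p_i'}+\frac2\delta\mathbf 1\{p_i'<8\nu\}\Big),\qquad X=\sqrt{\nu\mathcal V}.$$

*For every state in $\mathcal K$ and every input,*

$$\Delta\mathcal V\le Y-\frac1{C_0}\sum_i\frac{g_i^2+m_i^2}{p_i'}, \tag{15}$$

$$\frac{X'^2-X^2}{\nu}\le\tilde Y-c\,\frac{X'^2}{p'_{\max}},\qquad\text{where }\ \tilde Y=Y+\frac{C(1+Y)}{p'_{\max}}. \tag{16}$$

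**Proof.** Square the identity $\beta_1m^-=m-(1-\beta_1)g$, divide by $p'$, and use (12). Entrywise, this gives

$$2gu\ge\kappa\Big(\frac{m^2}{p'}-\frac{(m^-)^2}{p}\Big)+\frac{m^2}{p'}+(1-\beta_1)\frac{g^2}{p'}.$$

Next,

$$\Delta(y^TAy)=-2(g-e)\cdot u+u^TAu,\qquad u^TAu\le2\nu|u|^2.$$

We have $2|e_iu_i|\le m_i^2/(2p_i')+2G^2/p_i'$. The term $2\nu u_i^2$ is at most $m_i^2/(4p_i')$ if $p_i'\ge8\nu$, and at most $2/\delta$ otherwise. Adding these bounds proves (15).

The same case distinction gives $\nu^2|u|^2+\nu\sum_im_i^2/p_i'\le C(|m|^2+Y)$. Also $Ay'=g-e-Au$ and $\nu y'^TAy'\le|Ay'|^2/(1-\rho)$. Therefore

$$X'^2\le C(|g|^2+|m|^2+1+Y),$$

and (16) follows from (15).

Finally, $|Ay|^2\le2X^2$, so $|g_i|\le G+\sqrt2X$. Follow any trajectory started at zero, and consider a step at which $X'$ is a running maximum. There $p'_{\max}\le1+G+\sqrt2X'$, and the left side of (16) is nonnegative. Hence $cX'^2\le\tilde Y(1+G+\sqrt2X')$. Since $p'\ge\epsilon$, the variable $\tilde Y$ is bounded in terms of $\epsilon$ and $\delta$. So $X$, and with it the whole state, is bounded uniformly over the inputs. ∎

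**Lemma 2 (Moments)** *Under any stationary law of the frozen chain, $q,g,m,u,p$ and $1/h$ are $O(1)$. For small $\delta$,*

$$\mathbb P(h_i\le\sigma_0/2)\le e^{-1/(C_0\delta)},\qquad \mathbb E[1/h_i]\le C_0,\qquad \frac1n\sum_i\mathbb Ep_i\le C_0. \tag{17}$$

**Proof.** We use the two-sided stationary process, in which $v^{(t)}=\delta\sum_{j\ge0}\beta_2^j(g^{(t-j)})^2$.

*Lower bounds on $v$.* Let $U=25G^2$ and $\alpha=\sigma_0^2/U$. If $|q_i|\ge3G$, then $|g_i|\ge G\ge\sigma_0$. Otherwise $g_i^2\le U$. In both cases $\min\{g_i^2,U\}$ has conditional mean at least $\sigma_0^2$. By convexity, for $\tau\ge0$,

$$\mathbb E[e^{-\tau g_i^2}\mid\text{past}]\le1-\alpha(1-e^{-\tau U})\le\exp\Big(-\frac{\alpha\tau U}{1+\tau U}\Big).$$

For $z\ge0$ we have $\frac z{1+z}\ge\frac1{2\delta}\log\frac{1+z}{1+\beta_2z}$. Conditioning successively and telescoping, we obtain

$$\mathbb Ee^{-\tau v_i}\le(1+\tau U\delta)^{-\alpha/(2\delta)}.$$

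Chernoff's bound at $\tau=1/(U\delta)$ gives $\mathbb P(v_i\le\sigma_0^2/4)\le e^{-\alpha/(11\delta)}$. The right side of the last display increases with $\delta$, and

$$\mathbb Ev_i^{-j}=\frac1{(j-1)!}\int_0^\infty\tau^{j-1}\,\mathbb Ee^{-\tau v_i}\,d\tau.$$

So this moment is bounded uniformly over $\delta\le\alpha/(2j+2)$. Consequently $1/h$, $Y$ and $\tilde Y$ are $O(1)$, and $\mathbb EY\le C_0n$.

*Upper bounds.* Let $j\ge2$. By convexity, $X'^{j-1}(X'^2-X^2)\ge\frac2{j+1}(X'^{j+1}-X^{j+1})$, and the right side has mean zero. So (16) implies

$$\mathbb E[X'^{j+1}/p'_{\max}]\le C\,\mathbb E[X'^{j-1}\tilde Y]\le C\|X\|_{L^j}^{j-1}.$$

Minkowski's inequality, applied to the series for $v$, gives $\|p_{\max}\|_{L^j}\le C(1+\|X\|_{L^j})$. By Hölder's inequality,

$$\|X\|_{L^j}^{j+1}\le\mathbb E[X'^{j+1}/p'_{\max}]\ \|p_{\max}\|_{L^j}\le C\|X\|_{L^j}^{j-1}\big(1+\|X\|_{L^j}\big).$$

Thus $X=O(1)$, and hence $q,g,m,p,u=O(1)$.

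*The mean of $p$.* By (12), $v'/p'\le\sqrt{\beta_2}\,v/p+\delta g^2/p'$. Taking expectations gives $\mathbb E[v/p]\le2\mathbb E[g^2/p']$. By (15), $\sum_i\mathbb E[g_i^2/p_i']\le C_0n$. Since $p\le v/p+2\epsilon$, the last bound in (17) follows. ∎

## D FROM THE FROZEN CHAIN TO DAG-ADAM

Let $\vartheta_k(x)$ be the tuple of laws of $\partial_kF(x;\xi_i)$, and let $\Theta$ be the closure of the set of all these data. We call a continuous function $\hat B$ on $\Theta$ a *resting gradient with accuracy $\varepsilon$* if every stationary law of every datum in $\Theta$ satisfies one of the following conditions:

(i) $s=\theta(a-\hat B+\varepsilon')$ for some $\theta\in[1/C_0,C_0]$ and $|\varepsilon'|\le\varepsilon$;

(ii) $|a|\ge\sqrt\delta$ and $s/a\ge1/C_0$.

We write $\hat B(x)$ for the vector with entries $\hat B(\vartheta_k(x))$.

**Lemma 3 (Averaging)** *Assume A.1–A.4, and let $\hat B$ be a resting gradient with accuracy $\varepsilon$.*

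*(a) It holds that $\langle\|\nabla f\|^2\rangle\le C_0\big(\langle\|\hat B\|^2\rangle+d\varepsilon^2\big)$.*

*(b) Assume also A.5, and that $x\mapsto\hat B(x)/\delta$ is bounded and Lipschitz with constant $L_B$. For small $\delta$,*

$$\langle\|\nabla f-\hat B(x^\star)\|^2\rangle\le C_0\,d\,\varepsilon^2+C\delta^4.$$

*Here $C$ and the threshold on $\delta$ depend on $f$ and $L_B$.*

**Proof.** Let $\mathbf c\in\mathbb R^d$ satisfy $\|\mathbf c\|_\infty\le\sqrt\delta/2$, and suppose that $f(x)-\mathbf c\cdot x$ is bounded below. We first show that

$$\langle\|\nabla f-\mathbf c\|^2\rangle\le C_0\big(\langle\|\hat B-\mathbf c\|^2\rangle+d\varepsilon^2\big). \tag{18}$$

Take a sequence $(\gamma,T)$ attaining the limit superior on the left. For each $k$, consider the joint law of $\vartheta_k(\bar x^{(t)})$ and the state of coordinate $k$, with $t$ uniform on $\{0,\dots,T-1\}$. By Lemma 1, these laws converge along a subsequence to laws $\Pi_k$ on $\Theta\times\mathcal K$.

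By Lemma 1 and (12), both $x_i^{(t)}-\bar x^{(t)}$ and $\bar x^{(t+1)}-\bar x^{(t)}$ are bounded by a constant times $\gamma$. By A.1, the same holds for the one-step change of the datum, and for the difference between the input and $\partial_kF(\bar x^{(t)};\xi_i^{(t)})$.

The increments of any continuous function $\Phi$ on $\Theta\times\mathcal K$ telescope along the trajectory. By uniform continuity,

$$\int(\mathsf T\Phi-\Phi)\,d\Pi_k=0,$$

where $\mathsf T$ performs one frozen step and leaves the datum fixed. Hence, under $\Pi_k$, the conditional law of the state given the datum is almost surely stationary. Let $s$ be its velocity.

Apply the descent lemma to $f(x)-\mathbf c\cdot x$ along $\bar x^{(t)}$, sum over $t$, and divide by $\gamma T$. In the limit,

$$\sum_k\int(a-\mathbf c_k)\,s\ d\Pi_k\le0.$$

In case (i) we use $z(z+w)\ge(z^2-w^2)/2$ with $z=a-\mathbf c_k$. In case (ii) we use $a/(a-\mathbf c_k)\ge2/3$. Both cases give

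$$2C_0(a-\mathbf c_k)s\ge(a-\mathbf c_k)^2-2C_0^2\big((\hat B-\mathbf c_k)^2+\varepsilon^2\big).$$

Integrating proves (18). Part (a) is the case $\mathbf c=0$.

Under A.5, $f$ grows at least linearly at infinity, and $\|\nabla f(x)\|\ge c\min\{\|x-x^\star\|,1\}$. So for small $\delta$ we may take $\mathbf c=\hat B(x^\star)$, and

$$\|\hat B(x)-\mathbf c\|^2\le C\delta^2\|\nabla f(x)\|^2\le C\delta^2\|\nabla f(x)-\mathbf c\|^2+C\delta^4.$$

Substitute this into (18) and absorb the first term into the left side. ∎

## E PROOF OF THEOREM 1

**Proof idea.** By Lemma 3 it suffices to compute the velocity of the frozen chain. The bias comes from the correlation between $p'$ and $u$. We evaluate it by summation by parts, using a resolvent built from the current denominators.

Throughout this section we fix a stationary law and put

$$r=|a|+\sqrt\nu+\sqrt\delta,\qquad\psi=p-p^*=h-\sigma,\qquad\omega=\frac{g^2-h^2}{2h}.$$

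We have $\Delta p=\delta(g^2-h^2)/(h+h')=O(\delta)$ and $\Delta p=\delta\omega-(\Delta p)^2/(2h)$. Writing $\mathbb E_0$ for expectation given the state, we get

$$\Delta p=\delta\omega+O(\delta^2),\qquad \mathbb E_0\,\omega=-\psi+\frac{q^2+\psi^2}{2h},\qquad \mathbb E_0[\omega_i\zeta_l]=\mathbf 1\{i=l\}\,\frac{\mu_i+2\sigma_i^2q_i}{2h_i}. \tag{19}$$

**Lemma 4 (Small fluctuations)** *It holds that $q=O(r)$, $\psi=O(r)$, and*

$$as\ge a^2/C_0-C(\nu+\delta). \tag{20}$$

**Proof.** We use the usual change of variables for momentum (see, e.g., Chen et al., 2021). Let

$$z=q-a\mathbb 1-\kappa A(m^-/p)\in\mathbb 1^\perp.$$

Then $z=q-a\mathbb 1+O(\nu)$ and $z'=z-\nu\Lambda w$, where

$$w=\frac g{p'}+\kappa m^-\Big(\frac1{p'}-\frac1p\Big)=\frac{q+\zeta}p+O(\delta)=\frac{z+\zeta}{p}+O(r).$$

For an integer $j\ge1$, the increment of $(z^T\Lambda^+z)^j$ has mean zero. By Taylor's theorem,

$$\mathbb E\big[(z^T\Lambda^+z)^{j-1}z\cdot w\big]\le C\,\mathbb E\big[\nu|z|^{2j-2}|w|^2+\nu^{2j-1}|w|^{2j}\big].$$

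The term $\zeta/p$ has conditional mean zero, and $\nu\le r^2$. Hence

$$\mathbb E\big[|z|^{2j}/p_{\max}\big]\le\mathbb E\big[|z|^{2j-1}O(r)+|z|^{2j-2}O(r^2)\big]+Cr^{2j}.$$

Since $p_{\max}=O(1)$, Young's inequality yields $\mathbb E[|z|^{2j}/p_{\max}]\le Cr^{2j}$. By Cauchy–Schwarz, $\mathbb E|z|^j\le Cr^j$. Thus $q=O(r)$.

The vector $v-\sigma^2$ is an average, with weights $\delta\beta_2^j$, of past values of $(\zeta^2-\sigma^2)+q(q+2\zeta)$. The first summand contributes $O(\sqrt\delta)$ by Hoeffding's inequality, and the second contributes $O(r)$ by Minkowski's. As $|\psi_i|\le|v_i-\sigma_i^2|/\sigma_0$, we get $\psi=O(r)$.

For $j=1$ the expansion is exact and gives $\mathbb E[z\cdot w]=O(\nu)$. Also $w=(u-\beta_1m^-/p)/(1-\beta_1)$ has mean $s\mathbb 1$. Therefore

$$nas=\mathbb E[q\cdot w]+O(\nu)=\sum_i\mathbb E[q_i^2/p_i]+O(\nu+\delta).$$

By Cauchy–Schwarz, $(na)^2\le\big(\sum_i\mathbb E[q_i^2/p_i]\big)\big(\sum_i\mathbb Ep_i\big)$. Together with (17), this proves (20). ∎

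**Lemma 5 (Velocity)** *With $\bar p^*=\frac1n\sum_ip_i^*$, it holds that*

$$\bar p^*s=a-B+O\big(r(|a|+\delta)\big). \tag{21}$$

**Proof.** Define

$$N=(P+A/\delta)^{-1},\qquad N_*=(P_*+A/\delta)^{-1}=RP_*^{-1},\qquad\chi=N\psi.$$

The matrix $N$ is symmetric, and $\|N\|\le1/p_{\min}=O(1)$. So $\chi=O(r)$, and the resolvent identity gives $N=N_*+O(r)$. Since $A\mathbb 1=0$, we have $Np=\mathbb 1$ and $\chi=\mathbb 1-Np^*$. A second use of the resolvent identity gives

$$\Delta\chi=N\big[(\mathbb 1-\chi')\,\Delta p\big].$$

In particular $\Delta\chi=O(\delta)$, and by (19),

$$\Delta\chi=\delta N\big[(\mathbb 1-\chi)\,\omega+O(\delta)\big]. \tag{22}$$

By (13), $n(a-\bar p^*s)=\mathbb E[\psi'\cdot u]$. From $\psi'=(P'+A/\delta)\chi'$ and $Au=q-q'$ we get

$$\psi'\cdot u=\chi'\cdot m+\delta^{-1}\chi'\cdot(q-q').$$

Take expectations, and use (14) and $\mathbb E[\chi'\cdot q']=\mathbb E[\chi\cdot q]$. This gives the exact identity

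$$n(a-\bar p^*s)=\underbrace{\mathbb E[\Delta\chi\cdot\zeta]}_{T_1}+\underbrace{\mathbb E[(\chi+\delta^{-1}\Delta\chi)\cdot q]}_{T_2}+\underbrace{\mathbb E[\Delta\chi\cdot(q+\kappa m^-)]}_{T_3}.$$

*The term $T_1$.* By (19), (22) and Lemma 4,

$$T_1=\delta\sum_i\mathbb E\Big[N_{ii}(1-\chi_i)\frac{\mu_i+2\sigma_i^2q_i}{2h_i}\Big]+O(\delta^2)=\delta\sum_i\frac{(N_*)_{ii}\,\mu_i}{2\sigma_i}+O(\delta r)=nB+O(\delta r).$$

*The term $T_3$.* The vector $q+\kappa m^-$ is a function of the state, and $\mathbb E_0\,\omega=O(r)$. So $T_3=O(\delta r)$.

*The term $T_2$.* By (22) and the symmetry of $N$,

$$T_2=\mathbb E\big[\big(\psi+(\mathbb 1-\chi)\,\mathbb E_0\,\omega+O(\delta)\big)\cdot Nq\big].$$

The terms linear in $\psi$ cancel by (19), so the first factor is $O(r^2)$. Next, $NA=\delta(I-NP)=O(\delta)$. Writing $I-J=AA^+$, we see that

$$N(I-J)=O(\min\{1,\delta/\nu\}).$$

Hence $Nq=O(|a|+r\min\{1,\delta/\nu\})$. Since $r^2\min\{1,\delta/\nu\}\le3a^2+6\delta$, we conclude that $T_2=O(r(|a|+\delta))$. ∎

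**Proof of Theorem 1.** Since $|B|\le G\delta$, the error in (21) is at most

$$C(r+\delta)\,|a-B|+C\delta(\sqrt\nu+\sqrt\delta).$$

Choose $a_0,\nu_0,\delta_0$ so small that $C(r+\delta)\le1/2$ whenever $|a|\le a_0$. As $\bar p^*\in[\sigma_0,G+1]$, condition (i) then holds for $|a|\le a_0$, with $\varepsilon=C\delta(\sqrt\nu+\sqrt\delta)$. After decreasing $\nu_0$ and $\delta_0$, inequality (20) gives condition (ii) for $|a|>a_0$. So $B$ is a resting gradient, and Lemma 3(a) proves (7).

By A.1, A.2 and A.4, $\sigma_i$ and $\mu_i$ are Lipschitz in $x$. Since $\|N_*\|\le1/\sigma_0$, the resolvent identity shows that $B(x)/\delta$ is Lipschitz, uniformly in $\delta,\nu,\epsilon$. Lemma 3(b) now proves (8). ∎

For $n=1$ we have $A=0$ and $y=0$, and the proof applies as it stands. The algorithm then does not depend on $\nu$, so we may let $\nu\to0$ in the bounds.

## F PROOFS OF THEOREM 2 AND COROLLARY 1

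### F.1 THE VELOCITY AT FIXED $\nu$

In this subsection, implied constants may depend on $\nu$. Put

$$Z=\mathbb 1\cdot p,\qquad\pi=p/Z,\qquad\hat y=(I-\mathbb 1\pi^T)A^+q.$$

The increment of $\pi\cdot A^+q$ equals $\Delta\pi\cdot A^+q-\mathbb 1\cdot m/Z'+\bar u$, and it has mean zero. A direct calculation gives $\Delta\pi\cdot A^+q=\Delta p\cdot\hat y/Z'$. Hence

$$s=\mathbb E[\mathbb 1\cdot m/Z']-\mathbb E[\Delta p\cdot\hat y/Z'].$$

Apply (14) with $\chi=\mathbb 1/Z$, and then (19). We obtain

$$s=\theta a-\delta M+O(\delta^2), \tag{23}$$

where

$$\theta=\mathbb E\frac nZ,\qquad M=\mathbb E\Big[\frac{(\mathbb 1\cdot\omega)\,\big(\mathbb 1\cdot(g+\kappa m^-)\big)}{Z^2}+\frac{\omega\cdot\hat y}{Z}\Big].$$

By (17) and Jensen's inequality, $\theta\in[1/C_0,C_0]$. By Lemma 2, $M$ is bounded. So for small $\delta$, condition (ii) holds whenever $|a|\ge\sqrt\delta$. The next lemma handles the remaining data.

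### F.2 THE LIMIT $\delta\to0$

In this subsection, all constants depend only on $G,\sigma_0,\beta_1,\rho$, and matrix errors are measured in the operator norm.

**Lemma 6** *Fix $\nu\le\nu_1$, with $\nu_1$ small enough. Take any sequence $\delta\to0$ of data with equal noise moments and $|a|\le\sqrt\delta$, and any corresponding stationary laws. Then*

$$\limsup\big|M/\theta-B^\sharp/\delta\big|\le C\nu^2.$$

**Proof.** *Step 1: the limit is a linear system.* By Lemma 2 we may pass to a subsequence along which the data and the laws of $(q,m^-,v,\zeta)$ converge. The moment bounds give uniform integrability, so $\theta$ and $M$ converge as well. We keep the same symbols for the limits.

In the limit, $\mathbb 1\cdot q=0$, $h_i\ge\sigma_0/2$, and $\zeta$ is independent of $(q,m^-,v)$. The law of $(q,m^-,v)$ is stationary for

$$v'=v,\qquad m=\beta_1m^-+(1-\beta_1)(q+\zeta),\qquad q'=q-Dm,\qquad D=AP^{-1}.$$

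We condition on $v$. The matrix $D$ is similar to $\tilde A=P^{-1/2}AP^{-1/2}$. Its range is $\mathbb 1^\perp$, and its eigenvalues there lie in $(0,4\nu/\sigma_0]$. For such an eigenvalue $\lambda$, the recursion for $q$ has characteristic polynomial

$$z^2-\big(1+\beta_1-(1-\beta_1)\lambda\big)z+\beta_1.$$

Its roots are $z_+=1-\lambda+O(\lambda^2)$ and $z_-=\beta_1/z_+$, and both lie in $[0,1)$ if $\nu_1$ is small. The stationary solution is therefore unique:

$$q^{(t)}=-\sum_{j\ge0}K_j\zeta^{(t-1-j)},\qquad \mathbb 1\cdot m^{(t-1)}=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,\mathbb 1\cdot\zeta^{(t-1-j)}.$$

Here the noises are i.i.d. in time and independent of $v$, and $K_j=k_j(D)$ with

$$k_j(\lambda)=(1-\beta_1)\lambda\,\frac{z_+^{j+1}-z_-^{j+1}}{z_+-z_-}=\lambda e^{-j\lambda}+O\big(\lambda^2e^{-j\lambda/2}+\lambda\bar\beta^{\,j}\big),\qquad\bar\beta=\frac{1+\beta_1}2. \tag{24}$$

In particular $\mathbb E[q\mid v]=0$ and $\sum_jk_j(\lambda)^2\le C\lambda$. Using $P^{-1}\preceq(2/\sigma_0)I$, we get

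$$\mathbb E[qq^T\mid v]=\sigma^2P^{1/2}\sum_jk_j(\tilde A)P^{-1}k_j(\tilde A)\,P^{1/2}\preceq CA.$$

So $V_i:=\mathbb E[q_i^2\mid v]\in[0,C\nu]$.

*Step 2: locating $v$.* Let $\varphi$ be smooth, with derivative $\dot\varphi$ of compact support. Before the limit, $\delta^{-1}\mathbb E[\varphi(v_i')-\varphi(v_i)]=0$. In the limit this becomes

$$\mathbb E\big[\dot\varphi(v_i)\,(\sigma^2+V_i-v_i)\big]=0.$$

Suppose that $\sigma^2+V_i$ lies almost surely in a given closed interval. Taking $\dot\varphi\ge0$ supported on either side of this interval shows that $v_i$ lies in it too. By Step 1, $v_i=\sigma^2+O(\nu)$ almost surely.

Put $\eta=\nu/p^*$. It follows that

$$P=p^*(I+O(\nu)),\qquad D=\eta\Lambda+O(\nu^2),\qquad\mathbb 1\pi^T=J+O(\nu).$$

On $\mathbb 1^\perp$, both $e^{-\tau D}$ and $e^{-\tau\eta\Lambda}$ have norm at most $2e^{-c\nu\tau}$. By Duhamel's formula they differ there by $O(\nu^2\tau e^{-c\nu\tau})$. Combining this with (24), and decreasing $c$, we obtain

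$$K_j=\eta\Lambda H(\eta j)+O(\nu r_j),\qquad\hat K_j:=(I-\mathbb 1\pi^T)A^+K_j=\frac{H(\eta j)}{p^*}+O(r_j), \tag{25}$$

where $r_j=\nu e^{-c\nu j}+\bar\beta^{\,j}$ and $\sum_jr_j=O(1)$. Therefore

$$V_i=\sigma^2\sum_j(K_jK_j^T)_{ii}=\tfrac12\sigma^2\eta\Lambda_{ii}+O(\nu^2).$$

Applying the interval argument again gives, almost surely,

$$h_i=\sigma\big(1+\tfrac14\eta\Lambda_{ii}\big)+O(\nu^2),\qquad \frac Zn=p^*+\frac{\sigma\eta\operatorname{tr}\Lambda}{4n}+O(\nu^2). \tag{26}$$

*Step 3: evaluating $M$.* In the limit $\mathbb 1\cdot g=\mathbb 1\cdot\zeta$, and $q$, $\hat y$ and $\mathbb 1\cdot m^-$ are centered given $v$. By (19), $M=M_1+M_2+M_3$, where

$$M_1=\mathbb E\sum_i\frac{\mu}{2h_iZ^2},\qquad M_2=\kappa\,\mathbb E\sum_i\frac{q_i^2\,(\mathbb 1\cdot m^-)}{2h_iZ^2},\qquad M_3=\mathbb E\sum_i\frac{q_i^2\,\hat y_i}{2h_iZ}.$$

By (26),

$$\frac{M_1}{\theta}=\frac{\mu}{2\sigma p^*n}\Big(1-\frac{\eta\operatorname{tr}\Lambda}{4n}\Big(1+\frac\sigma{p^*}\Big)+O(\nu^2)\Big).$$

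The noises are independent across nodes and times, so only diagonal terms survive in third moments. Thus

$$\mathbb E[q_i^2(\mathbb 1\cdot m^-)\mid v]=\mu(1-\beta_1)\sum_j\beta_1^j\sum_l(K_j)_{il}^2=O(\nu^2),$$

which gives $M_2=O(\nu^2)$. Likewise,

$$\mathbb E[q_i^2\hat y_i\mid v]=-\mu\sum_j\sum_l(K_j)_{il}^2(\hat K_j)_{il}.$$

Any three $n\times n$ matrices satisfy

$$\frac1n\sum_{i,l}\big|(X_1)_{il}(X_2)_{il}(X_3)_{il}\big|\le\frac1n\|X_1\|\,\|X_2\|_F\|X_3\|_F\le\|X_1\|\,\|X_2\|\,\|X_3\|. \tag{27}$$

Let $\mathsf s(\tau)=\frac1n\sum_{i,l}H(\tau)_{il}(\Lambda H(\tau))_{il}^2$, so that $S=\int_0^\infty\mathsf s$. By (27), $\mathsf s$ has total variation $O(1)$. Then (25) and (27) give

$$\frac1n\sum_j\sum_{i,l}(K_j)_{il}^2(\hat K_j)_{il}=\frac{\eta^2}{p^*}\sum_j\mathsf s(\eta j)+O(\nu^2)=\frac{\eta S}{p^*}+O(\nu^2).$$

The same sum with absolute values is $O(\nu)$. So replacing $h_i$ by $\sigma$, $Z$ by $np^*$ and $\theta$ by $1/p^*$ costs $O(\nu^2)$. We conclude that

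$$\frac{M_3}{\theta}=-\frac{\mu}{2\sigma p^*}\,\eta S+O(\nu^2).$$

Adding the three terms gives $M/\theta=\frac{\mu}{2\sigma p^*}\big(\frac1n-\eta\Gamma\big)+O(\nu^2)$, which is the claim. ∎

### F.3 COMPLETING THE PROOFS

**Proof of Theorem 2.** By (23) and Lemma 6, for all small $\delta$, condition (i) holds for $|a|\le\sqrt\delta$ with $\hat B=B^\sharp$ and $\varepsilon=2C\delta\nu^2$. Here $C$ is the constant of Lemma 6. Condition (ii) holds for the other data. The function $B^\sharp/\delta$ is bounded, Lipschitz in $x$, and independent of $\delta$. Lemma 3(b) now gives (10).

Both $H$ and $\Lambda H$ are positive semidefinite. By the Schur product theorem, so is the entrywise square of $\Lambda H$. Hence $\mathsf s\ge0$ and $S\ge0$.

Moreover, $e^{-\tau\Lambda}$ has nonnegative entries, and its diagonal entries are at least $e^{-2\tau}$. Also $(\Lambda H)_{ii}\ge(1-\rho)e^{-2\tau}/2$ and $\|\Lambda H\|_F^2\le4n$. Therefore

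$$\mathsf s(\tau)\ge\frac{(1-\rho)^2}{4}e^{-6\tau}-\frac4n.$$

Integrating over $[0,1]$ gives $S\ge(1-\rho)^2/25-4/n$. Finally, $\operatorname{tr}\Lambda>0$ for $n\ge2$, so $\Gamma>0$. ∎

**Proof of Corollary 1.** The formula for $\mathcal E_{\rm par}$ is (8) for a single node with the averaged loss. By (10) and the triangle inequality,

$$\limsup_{\delta\to0}\frac{\mathcal E}{\delta}\le\frac{|\mu|}{2\sigma p^*}\,\Big|\frac1n-\frac{\nu\Gamma}{p^*}\Big|+\sqrt{C_1}\,\nu^2.$$

Since $\Gamma>0$, the right side is below $|\mu|/(2\sigma p^*n)$ for all small $\nu>0$. This proves (a).

If $n\ge200/(1-\rho)^2$, then $\Gamma\ge(1-\rho)^2/50$, and so

$$\nu=\frac{p^*}{n\Gamma}\le\frac{50(G+1)}{(1-\rho)^2\,n}.$$

This is at most $\nu_1$ for $n\ge n_0$. With this choice the first term above vanishes and the second is at most $C_2/n^2$. This proves (b). ∎
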